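# The Price of Avoiding Negative Transfer in Multi-task Linear-Quadratic Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Toso, Zhang, Anderson and Matni showed that $H$ linear systems with a shared dynamics basis can be controlled with regret $\tilde O(\sqrt{T/H})$ per agent, against $\sqrt T$ for an agent that learns alone. Their guarantee is silent about agents that the basis fails to describe. We determine how much of the gain survives when such agents must be protected. Call a policy $(s,\lambda)$-safe if, on every fleet, structured or not, every group of $s$ agents has average regret at most $\lambda\sqrt T$. We find, up to constants, the least regret that a safe policy can have on a given fleet. When $\lambda^2s\ll\log H$ it is $\sqrt T/\lambda$, however large the fleet. When $\lambda^2s\gg\log H$ it is $\sqrt T\log(2s)/(\lambda s)$ in expectation and $\sqrt{T/s}/\lambda$ in root mean square. In particular, among policies whose fleet average is never worse in order than learning alone, root-mean-square regret $\sqrt{T/H}$ cannot be improved, even if the basis is known. The lower bounds hold fleet by fleet. They are matched by random audits that can be attached to any epoch-based certainty-equivalent learner.

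## I. Introduction

Robots in a fleet learn faster when they pool what they have in common. But a fleet may contain units with a worn actuator or an unusual payload, and a model learned from the others can serve these units worse than their own data would. This is negative transfer. In supervised learning, each task can check the shared model against its own samples. A controller has no such free check, because two systems can behave identically under one feedback law and still call for different ones.

We study this tension in the model of Lee et al. [1], where agent $h\in[H]$ controls

$$x^{(h)}_{t+1}=A^{(h)}x^{(h)}_t+B^{(h)}u^{(h)}_t+w^{(h)}_t. \tag{1}$$

They assume that the matrices $[A^{(h)}\ B^{(h)}]$ lie in an unknown $d_\theta$-dimensional subspace. In their "easily identifiable" regime they obtain regret $\tilde O(\sqrt{T/H})$ for every agent, largely by letting each agent explore $\sqrt H$ times less than it would alone. We ask two questions:

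- Can this rate be kept while guaranteeing that agents outside the subspace do as well as they would alone?
- Under such a guarantee, how far can the rate be improved?

### A. Related Work

**Regret Lower Bounds in Adaptive Control:** The minimax regret for one unknown system is of order $\sqrt T$ [2], [3], [4]. Known structure can reduce it to polylogarithmic [3], [5], and Liu [6] characterizes when logarithmic regret is locally attainable for affine families. We use the perturbation of Simchowitz and Foster [2], which leaves the optimal closed loop unchanged. The two-point argument of Cassel et al. [3] contains the single-agent case of our trade-off. Applied to a fixed group of $s$ agents, it gives a lower bound of order $\sqrt T/(\lambda s)$. We show that the truth is larger by a factor of $\log s$, $\sqrt s$ or $s$, depending on the regime.

**Negative Transfer:** In multi-task regression, protection against outlier tasks is essentially free [7], [8]. Fallah et al. [9] protect honest systems in multi-task control from adversarial ones, whereas we protect the atypical systems themselves. Closest in spirit is Wang et al. [10], who show for multi-task bandits of unknown dissimilarity that gap-dependent regret cannot be much better than under independent learning. Trade-offs between favored and unfavored instances appear in Lattimore [11]. We know of no earlier result that quantifies the trade-off by the size of the protected group.

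**Adaptive Detection:** Our audits use Levin's multi-scale work investment strategy (see [12]) and resemble searches for a biased coin of unknown bias and rarity [13]. Our lower bounds borrow the truncated second moment method from sparse detection [14] and the idea of charging information coin by coin [15]. A feature of control is that confirming an anomaly costs regret to the anomalous agent. This produces the threshold at $\log H$.

### B. Contribution

We characterize the least regret of an $(s,\lambda)$-safe policy, with matching bounds and no logarithmic slack. For a large constant $\lambda$, so that protected groups do as well in order as they would alone, the answer is as follows.

| Protected group size | Expected regret | Root-mean-square regret |
|---|---|---|
| $s\le c\log H$ | $\sqrt T$ | $\sqrt T$ |
| $s\ge C\log H$ | $\sqrt T\,\log(2s)/s$ | $\sqrt{T/s}$ |

- Protecting every group of $c\log H$ agents removes the entire benefit of collaboration.
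- Expected regret $\sqrt{T/H}$ is compatible with safety only for groups of size at least of order $\sqrt H\log H$.
- If only the fleet average is protected, $\sqrt{T/H}$ is optimal in root mean square. In expectation, the limit is $\sqrt T\log H/H$.

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_P^2=x^\top Px$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Positive constants $c,C$ may change between lines. They depend on the system class below, including its dimensions, and on the exponent $q\in[1,2]$. They never depend on $T,H,s,\lambda$ or the policy. We write $f\asymp g$ for $cg\le f\le Cg$.

## II. Problem Formulation

### A. System and Data Assumptions

In (1), $x_t^{(h)}\in\mathbb R^{d_x}$, $u_t^{(h)}\in\mathbb R^{d_u}$ and $x_1^{(h)}=0$. The noises are independent $\mathcal N(0,I)$ vectors. The stage cost is $x^\top Qx+\|u\|^2$ with $Q\succeq I$. For a stabilizable $M=[A\ B]$, let $P(M)$ be the Riccati solution and $K(M)$ the optimal gain. With $F=A+BK$,

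$$P=Q+K^\top K+F^\top PF,\qquad K+B^\top PF=0. \tag{2}$$

Fix a compact set of stabilizable systems with $A\ne0$. Agent $h$ has a known center $M_0^{(h)}$ in this set. Let $\mathcal B^{(h)}$ be the closed Frobenius ball of radius $r$ around $M_0^{(h)}$, and $\mathcal K^{(h)}$ the one of radius $\kappa$ around $K(M_0^{(h)})$. By (2), compactness, and smoothness of the Riccati solution, we can fix $\kappa$ and then $r$ so small that the following hold.

- **(P1)** On $\mathcal B^{(h)}$, all systems are stabilizable, $\|A\|\ge c$, and $K(M)\in\mathcal K^{(h)}$. The maps $P(\cdot)$ and $K(\cdot)$ and their first two derivatives are bounded by $C$.
- **(P2)** For $[A\ B]\in\mathcal B^{(h)}$ and $K\in\mathcal K^{(h)}$, the matrix $A+BK$ contracts the norm $\|\cdot\|_{P(M_0^{(h)})}$ by a fixed factor $\rho<1$.

A *fleet* $\mathbf M$ is any choice of $M^{(h)}\in\mathcal B^{(h)}$, $h\in[H]$. No shared structure is imposed. A fleet is *interior* if every $M^{(h)}$ is within $r/2$ of its center. A *policy* chooses all inputs causally from the data of all agents, and may randomize. Throughout, $T$ exceeds a sufficiently large constant, and

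$$1\le s\le H\le T,\qquad 1\le\lambda\le T^{1/4}.$$

### B. Control Objective

The regret in [1] is $\mathcal R_T^{(h)}=C_T^{(h)}-T\operatorname{tr}P(M^{(h)})$, where $C_T^{(h)}$ is the cumulative cost. It fluctuates on the scale $\sqrt T$ even under optimal control. We therefore use its nonnegative counterpart

$$D^{(h)}=\sum_{t=1}^T\big\|u_t^{(h)}-K(M^{(h)})x_t^{(h)}\big\|^2 .$$

**Lemma 1.** *For every policy, fleet and agent,*

$$c\,\mathbb ED^{(h)}-C\le\mathbb E\mathcal R_T^{(h)}\le C\,\mathbb ED^{(h)},\qquad \sum_{t\le T}\mathbb E\|x_t^{(h)}\|^2\le C\big(T+\mathbb ED^{(h)}\big).$$

We measure the performance of a policy $\pi$ on a fleet by

$$R_q(\pi,\mathbf M)=\Big(\frac1H\sum_h\mathbb E\big[(D^{(h)})^q\big]\Big)^{1/q},\qquad q\in[1,2].$$

Thus $R_1$ is the expected regret per agent. The root mean square $R_2$ also penalizes placing the burden on a few randomly chosen agents.

**Definition 1.** A policy is *$(s,\lambda)$-safe* if $\frac1s\sum_{h\in G}\mathbb ED^{(h)}\le\lambda\sqrt T$ for every fleet and every set $G$ of $s$ agents.

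Our rates are expressed through

$$\psi_1(s)=\frac{\log(2s)}s,\qquad \psi_q(s)=s^{-1/q}\quad(1<q\le2).$$

### C. Algorithm Description

Epoch $k\ge0$ consists of the times $\tau_k\le t<2\tau_k$, where $\tau_k=2^k\le T$, cut off at $T$. An *adviser* is any rule that, at the start of each epoch, maps past data to gains $\hat K_k^{(h)}\in\mathcal K^{(h)}$ and an exploration level $\sigma_k\in[0,1]$. Certainty-equivalent schemes such as that of [1] have this form once their gains are projected onto $\mathcal K^{(h)}$.

With fresh $g_t\sim\mathcal N(0,I)$, an agent *follows* by playing $\hat K_k^{(h)}x_t+\sigma_kg_t$, and *probes* by playing $\hat K_k^{(h)}x_t+g_t$. After $m$ consecutive probing steps, it fits $[A\ B]$ to these transitions by least squares and projects the fit onto $\mathcal B^{(h)}$. Let $\tilde K_m$ be the optimal gain of the result.

**Algorithm 1 (Audited certainty-equivalent control).** Let $\beta$ be the least power of two that is at least $C_\beta\log(2\lambda H)$, for a large constant $C_\beta$. In epochs with $\tau_k<\lambda\sqrt T$, all agents follow. Every other epoch is *audited*. In it, put $N=\lceil\sqrt{\tau_k}\rceil$, let $n$ be the largest power of two not exceeding $\sqrt{\tau_k}/\lambda$, and proceed as follows.

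1. If $\sigma_k^2>1/n$, raise an alarm. Otherwise all agents follow for $N$ steps.
2. Each agent independently draws $m_h\in\{0,1,2,4,\dots,n\}$ with
$$\mathbb P(m_h\ge m)=\min\{1,n/(sm)\}\qquad\text{for } m=1,2,4,\dots,n.$$
3. An agent with $m_h>0$ probes. At the checkpoints $m=m_h,2m_h,4m_h,\dots,\beta m_h$ it computes $Y_m=\|\tilde K_m-\hat K_k^{(h)}\|_F^2$. If $Y_m\ge4\beta/m$, it raises an alarm. If $Y_m<4/m_h$, it *passes* and stops probing. Agents that are not probing follow.
4. From the first alarm until the epoch ends, every agent works *alone*. It follows for $N$ steps, probes for $N$ steps, and then plays $u_t=\tilde K_Nx_t$ using this new estimate.

The two thresholds in step 3 coincide at $m=\beta m_h$, so every audit ends. Many short audits catch large errors in a few agents, and a few long audits catch small errors in many.

### D. Audit Guarantees

Condition on the past at the start of an audited epoch, and suppose that all states then satisfy $\|x\|^2\le C_x\log T$, with $C_x$ fixed in Section VII. Let the audit of agent $h$ run to completion, ignoring other alarms and the end of the epoch. Write $\omega_h$ for its number of probing steps and $\ell^{(h)}=\|\hat K_k^{(h)}-K(M^{(h)})\|_F^2$.

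**Lemma 2.** *These audits are conditionally independent, and there is a constant $C_a$ such that:*

*(a) If $\ell^{(h)}\le1/n$, then $\|\omega_h\|_q\le Cn\psi_q(s)$, and the audit raises an alarm with probability at most $C(\lambda H)^{-3}$.*

*(b) In every case, $\|\omega_h\|_q\le Cn\big(\psi_q(s)+\beta s^{-1/q}\big)$.*

*(c) If $\ell^{(h)}\ge C_a/n$, the audit raises an alarm within $\max\{n,32\beta/\ell^{(h)}\}$ probing steps, except with probability $\exp(-cn\ell^{(h)}/s)$.*

## III. Regret Analysis

### A. Groups of Any Size

**Theorem 1.** *Every $(s,\lambda)$-safe policy $\pi$ satisfies, on every interior fleet $\mathbf M$ and for every $q\in[1,2]$,*

$$R_q(\pi,\mathbf M)\ge c\,\psi_q(s)\,\frac{\sqrt T}\lambda .$$

The policy may be designed with $\mathbf M$ in mind. The bound therefore applies even if the basis and all task parameters are supplied, as long as they are not trusted blindly.

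The theorem can also be read in reverse. Suppose $H\le\sqrt T$ and a policy attains the rate $\tilde O(\sqrt{T/H})$ of [1] on just one interior fleet. Taking $s=1$ shows that on some other fleet, some agent has expected regret $\tilde\Omega(\sqrt{TH})$.

### B. Small Groups

**Theorem 2.** *There is a constant $c_*>0$ such that, if $\lambda^2s\le c_*\log H$, every $(s,\lambda)$-safe policy satisfies $R_1(\pi,\mathbf M)\ge c\sqrt T/\lambda$ on every interior fleet.*

Safety limits how much the outliers may explore. Below this threshold, they cannot produce enough evidence to stand out among $H$ agents. No outlier can warn the others, so each agent must check itself.

### C. A Matching Upper Bound

Define the adviser's error and its cumulative size along the run of Algorithm 1 by

$$\ell_k=\sigma_k^2+\max_h\|\hat K_k^{(h)}-K(M^{(h)})\|_F^2,\qquad \mathcal L_q=\sum_k(\tau_k+\log T)\|\ell_k\|_q .$$

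**Theorem 3.** *Suppose $\lambda^2s\ge\log H$. For every adviser, Algorithm 1 is $(s,C\lambda)$-safe. On every fleet, every agent satisfies*

$$\|D^{(h)}\|_q\le C\gamma\mathcal L_q+C\psi_q(s)\frac{\sqrt T}\lambda,\qquad \gamma=1+\frac{\log H}{\lambda^2s^{1/q}} .$$

The factor $\gamma$ is bounded when $q=1$ or $s=H$. With $s=H$ and $\lambda=1$, an adviser that has $\mathcal L_2=\tilde O(\sqrt{T/H})$ on structured fleets keeps that rate. The fleet average is then $O(\sqrt T)$ on all other fleets. We do not redo the estimation analysis of [1] for audited trajectories, and the next result does not need it.

**Corollary 1.** *There are constants $\lambda_0$ and $C_*$ such that, for $\lambda\ge\lambda_0$ and every interior fleet,*

$$\inf_{\pi\ (s,\lambda)\text{-safe}}R_q(\pi,\mathbf M)\asymp\frac{\sqrt T}{\lambda}\cdot\begin{cases}1,&\lambda^2s\le c_*\log H,\\ \psi_q(s),&\lambda^2s\ge C_*\log H.\end{cases}$$

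*Proof.* The lower bounds are Theorems 1 and 2, together with $R_q\ge R_1$. Let $\lambda_0\ge1$ be the safety constant of Theorem 3, and $C_*=\lambda_0^2$. Use the adviser that always proposes the optimal gains of $\mathbf M$ with $\sigma_k=0$. It has $\mathcal L_q=0$ on $\mathbf M$. In the second regime, run Algorithm 1 with parameter $\lambda/\lambda_0$. In the first, do so separately for each agent, with $H=s=1$. ∎

## IV. An Example

Let $d_x=d_u=Q=1$, and let every system have $A=1/2$ and $B=0$. This fleet has $d_\theta=1$ and is easily identifiable in the sense of [1]. A learner that trusts the basis plays $u=0$ and has $D^{(h)}=0$. Our alternatives give some agents the input gain $\pm\mu$. These agents should use a feedback gain of about $\mp2\mu/3$, but they look normal as long as $u=0$.

All these fleets span at most two dimensions. Our lower bounds use safety only on the reference fleet and its alternatives, so the full price is already paid for doubting whether $d_\theta$ is one or two. More generally, if the $A^{(h)}$ have uniformly bounded inverses, the vectors $a_h$ of Section VII can all be taken equal. The alternatives then need at most $d_x+1$ extra basis matrices.

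## V. Conclusion

We determined the trade-off between the gain from collaboration and the protection of atypical agents. Once the fleet as a whole must be protected, the rate $\sqrt{T/H}$ of [1] is optimal in root mean square. It is unattainable if small groups must be protected.

Our upper bound assumes Gaussian noise and a coarse initial model for each agent. We have not tracked the dependence on dimension, located the constant in the threshold $\lambda^2s\asymp\log H$, or determined the rates for $q>2$.

## VI. Outline for the Proofs of Theorems 1–3

Section VII constructs perturbations that only regret can reveal, and collects estimates for Algorithm 1. Section VIII hides these perturbations at random positions in the fleet and proves Theorems 1 and 2. Section IX analyzes one audit, and Section X proves Theorem 3.

We use three classical inequalities, where $q\in[1,2]$.

- *Burkholder–Davis–Gundy:* a continuous local martingale $S$ started at zero satisfies $\mathbb E\sup|S|^{2q}\le C\,\mathbb E\langle S\rangle^q$.
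- *von Bahr–Esseen:* martingale differences satisfy $\mathbb E|\sum X_t|^q\le C\sum\mathbb E|X_t|^q$.
- *Hanson–Wright:* a standard Gaussian vector $g$ satisfies $\mathbb P(|g^\top Ug-\operatorname{tr}U|>\eta)\le2\exp(-c\min\{\eta^2/\|U\|_F^2,\eta/\|U\|\})$.

## VII. Technical Preliminaries

### A. Proof of Lemma 1

Drop the index $h$ and write $e_t=u_t-Kx_t$. Since $x_{t+1}=Fx_t+Be_t+w_t$, (P2) gives the bound on the states. As $D\le C\,C_T$, the expectations of $D$ and $C_T$ are finite or infinite together. Assume they are finite. Completing squares gives

$$\mathbb E\mathcal R_T=\mathbb E\sum_t\|e_t\|^2_{I+B^\top PB}-\mathbb E\|x_{T+1}\|_P^2\le C\,\mathbb ED .$$

For the other direction, the Riccati map $f$ is monotone and concave, with $f(P)=P$ and $f(0)=Q\succeq P/\|P\|$. By induction, $(1-\rho_1^j)P\preceq f^j(0)\preceq P$, where $\rho_1=1-1/\|P\|$. So the finite-horizon optimal gains satisfy $\|K_t-K\|\le C\rho_1^{T-t}$, and the optimal finite-horizon cost is at least $T\operatorname{tr}P-C$.

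Completing squares in the finite-horizon problem now gives $\Delta:=\mathbb E\sum_t\|u_t-K_tx_t\|^2\le\mathbb E\mathcal R_T+C$. All but a bounded number of the matrices $A+BK_t$ contract the norm in (P2) by $(1+\rho)/2$. Hence $\max_t\mathbb E\|x_t\|^2\le C(1+\Delta)$, and

$$\mathbb ED\le2\Delta+C\sum_t\rho_1^{2(T-t)}\,\mathbb E\|x_t\|^2\le C(1+\Delta).\qquad∎$$

### B. Hidden Perturbations

Fix a policy and an interior *reference* fleet, with matrices $M_h,K_h,P_h,F_h$ and law $\mathbb P_0$. By (2), $A_h=(I+B_hB_h^\top P_h)F_h$, so $\|P_hF_h\|\ge c$. Choose a unit vector $a_h$ with $\|a_h^\top P_hF_h\|\ge c$, and any unit $v\in\mathbb R^{d_u}$. Following [2], set

$$M_h^\mu=M_h+\mu\,a_hv^\top[-K_h\ \ I].$$

Let $D_h$ and $D_h^\mu$ be the sums $\sum_t\|u_t^{(h)}-Kx_t^{(h)}\|^2$ for $K=K_h$ and $K=K(M_h^\mu)$, respectively.

**Lemma 3.** *There are constants $\mu_0>0$ and $c_0\in(0,1]$ such that the following holds for $|\mu|\le\mu_0$. The system $M_h^\mu$ lies in $\mathcal B^{(h)}$, and under any fleet or mixture of fleets whose $h$-th system is $M_h^\mu$,*

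$$\mathbb ED_h^\mu\ge c_0\mu^2T\Big(\mathbb P(D_h\le c_0\mu^2T)-\tfrac1{10}\Big), \tag{3}$$

$$\mathbb ED_h\le C\big(\mathbb ED_h^\mu+\mu^2T\big). \tag{4}$$

*Proof.* Differentiate the first equation of (2) at $\mu=0$. The terms in $K'$ cancel by the second equation, and the perturbation annihilates $[I;K_h]$. Thus $P'=F_h^\top P'F_h$, so $P'=0$. Differentiating the second equation then gives

$$(I+B_h^\top P_hB_h)K'=-va_h^\top P_hF_h .$$

By (P1), $c|\mu|\le\|K(M_h^\mu)-K_h\|\le C|\mu|$ for small $\mu$. The upper bound and Lemma 1 give (4).

Let $y$ be a top right singular vector of $K(M_h^\mu)-K_h$. Given the past, $y^\top x_{t+1}^{(h)}$ is Gaussian with variance one, so its absolute value exceeds $1/2$ with probability at least $0.6$. By Azuma's inequality, with probability at least $9/10$ this happens for at least $T/2$ of the states $x_2^{(h)},\dots,x_T^{(h)}$. On that event,

$$\sum_t\|(K(M_h^\mu)-K_h)x_t^{(h)}\|^2\ge4c_0\mu^2T$$

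for a suitable $c_0$. If also $D_h\le c_0\mu^2T$, the triangle inequality gives $D_h^\mu\ge c_0\mu^2T$. ∎

### C. Likelihood Ratios

Under $\mathbb P_0$, realize $w_t^{(h)}$ as the increment over $[t,t+1]$ of a Brownian motion $W^{(h)}$. These motions are independent across agents and of the policy's random seed. Put $\xi_t^{(h)}=v^\top(u_t^{(h)}-K_hx_t^{(h)})$. For real $t\in[1,T+1]$, define

$$S_h(t)=\int_1^t\xi^{(h)}_{\lfloor z\rfloor}\,a_h^\top dW^{(h)}(z),\qquad V_h=\langle S_h\rangle,\qquad L_h^\mu=\exp\big(\mu S_h-\tfrac12\mu^2V_h\big).$$

An omitted time argument inside an expectation means $t=T+1$. Note that $V_h(T+1)\le D_h$, and that the $S_h$ are mutually orthogonal.

Replacing $M_h$ by $M_h^\mu$ shifts the mean of $x_{t+1}^{(h)}$ by $\mu a_h\xi_t^{(h)}$. So the fleet $(M_h^{\mu_h})_h$ has density process $\prod_hL_h^{\mu_h}$ with respect to $\mathbb P_0$. This process is a true martingale, because on each unit interval the integrands are fixed at its start.

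Let $Z_h=\sup_t\{S_h(t)^2+V_h(t)\}$. By Burkholder–Davis–Gundy,

$$\mathbb E_0Z_h^q\le C\,\mathbb E_0D_h^q. \tag{5}$$

**Lemma 4.** *Let $\bar L_h=\frac12(L_h^\mu+L_h^{-\mu})$ and $0<p\le\frac12$. Then $I_h(p,\mu):=-\mathbb E_0\log(1-p+p\bar L_h)$ satisfies*

$$0\le I_h(p,\mu)\le3p\,\mathbb E_0\min\{1,\mu^4Z_h^2\}.$$

*Proof.* Nonnegativity is Jensen's inequality. Let $\nu$ be the first time at which $\mu^2(S_h^2+V_h)=1$, and let $\mathcal A=\{\mu^2Z_h\ge1\}$ be the event that this happens. Since $\bar L_h=\cosh(\mu S_h)e^{-\mu^2V_h/2}$, up to time $\nu$ we have

$$|\bar L_h-1|\le\mu^2(S_h^2+V_h)\le1 .$$

On $\mathcal A$, bound the integrand by $-\log(1-p)\le2p$. On $\mathcal A^c$, use $-\log(1+y)\le-y+y^2$, valid for $|y|\le\frac12$, with $y=p(\bar L_h-1)$. Optional stopping gives

$$-\mathbb E_0[\bar L_h-1;\mathcal A^c]=\mathbb E_0[\bar L_h(\nu)-1;\mathcal A]\le\mathbb P_0(\mathcal A).$$

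Therefore $I_h\le3p\,\mathbb P_0(\mathcal A)+p^2\,\mathbb E_0[\mu^4Z_h^2;\mathcal A^c]$. ∎

### D. State and Estimation Bounds for Algorithm 1

Every gain used by Algorithm 1 lies in $\mathcal K^{(h)}$. So (P2) gives, pathwise and for $t\ge t_0$,

$$\|x_t\|\le C\rho^{t-t_0}\|x_{t_0}\|+C\sum_{j=t_0}^{t-1}\rho^{t-1-j}(\|w_j\|+\|g_j\|). \tag{6}$$

Thus $\zeta_t=1+\|x_t\|^2+\|g_t\|^2$ satisfies $\|\zeta_t\|_4\le C$. Any step adds at most $C\zeta_t$ to $D^{(h)}$, and a step of following adds at most $2(\ell^{(h)}+\sigma_k^2)\zeta_t$.

By (6) and a union bound, we can fix $C_x$ so that the event

$$\mathcal X=\Big\{\max_{h,t}\|x_t^{(h)}\|^2\le C_x\log T\Big\}$$

has probability at least $1-T^{-8}$. Hölder's inequality then gives

$$\|D^{(h)}\mathbf 1_{\mathcal X^c}\|_q\le C/T. \tag{7}$$

**Lemma 5.** *Consider $\omega$ consecutive steps from time $t_0$, where $t_0+\omega$ is a stopping time. Given the past at $t_0$,*

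$$\mathbb E\Big(\sum_{t=t_0}^{t_0+\omega-1}\zeta_t\Big)^q\le C\,\mathbb E\big[\omega^q+\mathbf 1_{\omega>0}\|x_{t_0}\|^{2q}\big].$$

*Proof.* By (6), the sum is at most $C\mathbf 1_{\omega>0}\|x_{t_0}\|^2+C\sum_t(1+\|w_t\|^2+\|g_t\|^2)$, over the same steps. The last sum is a constant times $\omega$ plus a stopped centered random walk. By von Bahr–Esseen, the walk has $q$-th absolute moment at most $C\,\mathbb E\omega\le C\,\mathbb E\omega^q$. ∎

**Lemma 6.** *Suppose an agent starts from a state with $\|x\|^2\le C_x\log T$, follows fixed advice for $N\ge T^{1/4}$ steps, and then probes. Then $\varepsilon_m=\|\tilde K_m-K(M^{(h)})\|_F^2$ satisfies*

$$\mathbb P(\varepsilon_m\ge\eta)\le Ce^{-cm\eta}\qquad\text{for all }m\ge1,\ \eta>0 .$$

*Proof.* Let $z_t=(x_t,u_t)$. By (P2), the stacked vector of the $(z_t,w_t)$ over the $m$ probing steps is Gaussian, with mean of norm at most $C$ and covariance of operator norm at most $C$.

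Each entry of $\hat\Sigma=\frac1m\sum z_tz_t^\top$ and of $\Xi=\frac1m\sum w_tz_t^\top$ is a quadratic form in this vector, of operator norm at most $C/m$ and rank at most $Cm$. Apply Hanson–Wright to its quadratic part and the Gaussian tail bound to its linear part. For $\delta\le1$, each entry is within $\delta$ of its mean except with probability $Ce^{-cm\delta^2}$.

We have $\mathbb E\Xi=0$ and $\mathbb E\hat\Sigma\succeq cI$, and the least squares error is $\Xi\hat\Sigma^{-1}$. Projection does not increase this error, and $K(\cdot)$ is Lipschitz. This proves the claim for small $\eta$. Since $\varepsilon_m\le C$, it extends to all $\eta$ after decreasing $c$. ∎

## VIII. Hiding Outliers in the Fleet

Let the policy be $(s,\lambda)$-safe, write $R_q$ for its regret on the reference fleet, and put $\Gamma=10/c_0$. By averaging over groups, or padding a smaller one, safety implies $R_1\le\lambda\sqrt T$ and

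$$\sum_{h\in G}\mathbb ED^{(h)}\le(s+|G|)\lambda\sqrt T\qquad\text{for every fleet and every }G\subseteq[H]. \tag{8}$$

### A. Proof of Theorem 1

Let $J=1+\lfloor\frac18\log_2s\rfloor$. For $1\le j\le J$, define

$$\mu_j^2=\Gamma2^j\lambda/\sqrt T,\qquad p_j=2^{-j}s/H .$$

Then $p_j\le\frac12$ and $\mu_j^2\le2\Gamma T^{-1/8}\le\mu_0^2$.

**Claim.** For each $j$, either $\mu_j^2R_1>\frac1{100}$ or $\sum_hI_h(p_j,\mu_j)>\frac1{100}$.

Suppose neither holds, and drop the index $j$. Independently replace each $M_h$ by $M_h^{\mu}$ or $M_h^{-\mu}$, with probability $p/2$ each. Let $G$ be the set of replaced agents.

At least $H/2$ agents satisfy $\mathbb E_0D_h\le2R_1$. For such an agent, let $\mathbb P_{h,\pm}$ be the law of the data given that $M_h$ is replaced by $M_h^{\pm\mu}$. Its density is $L_h^{\pm\mu}\prod_{i\ne h}(1-p+p\bar L_i)$, so

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{h,\pm})=\tfrac12\mu^2\,\mathbb E_0V_h+\sum_{i\ne h}I_i(p,\mu)\le\tfrac2{100}.$$

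By Pinsker's inequality, the total variation distance is at most $1/10$. By Markov's inequality,

$$\mathbb P_0(D_h>c_0\mu^2T)\le\frac{2R_1}{c_0\mu^2T}\le\frac1{10}.$$

Hence (3) gives $\mathbb E_{h,\pm}D_h^{\pm\mu}\ge c_0\mu^2T/2$. The expected total regret of $G$ is therefore at least

$$\frac H2\cdot p\cdot\frac{c_0\mu^2T}2=\frac52\,s\lambda\sqrt T .$$

But (8) bounds it by $(s+pH)\lambda\sqrt T\le2s\lambda\sqrt T$. This proves the claim.

If the first alternative holds for some $j$, then $R_q\ge R_1\ge cs^{-1/8}\sqrt T/\lambda$. This suffices, since $\psi_q(s)\le Cs^{-1/2}$. So assume that the second alternative holds for every $j$.

*Case $q>1$.* Use $j=1$, Lemma 4, the inequality $\min\{1,y^2\}\le y^q$, and (5):

$$\tfrac1{100}\le3p_1\mu_1^{2q}\sum_h\mathbb E_0Z_h^q\le Cs\,\mu_1^{2q}R_q^q .$$

This gives $R_q\ge cs^{-1/q}\sqrt T/\lambda$.

*Case $q=1$.* The numbers $\mu_j^2$ double with $j$. Summing two geometric series gives, for every $Z\ge0$,

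$$\sum_j\mu_j^{-2}\min\{1,\mu_j^4Z^2\}\le4Z .$$

Since $p_j=\Gamma s\lambda\mu_j^{-2}/(H\sqrt T)$, summing Lemma 4 over $h$ and $j$ and using (5) yields

$$\frac J{100}\le\frac{12\,\Gamma s\lambda}{H\sqrt T}\sum_h\mathbb E_0Z_h\le\frac{Cs\lambda}{\sqrt T}\,R_1 .$$

As $J\ge c\log(2s)$, the theorem follows. ∎

### B. Proof of Theorem 2

Let $\mu^2=\Gamma\lambda/\sqrt T$ and write $L_h=L_h^\mu$. Note that $c_0\mu^2T=10\lambda\sqrt T\ge\mu^{-2}$.

Take disjoint blocks $G_1,\dots,G_s$ of $b=\lfloor H/s\rfloor$ agents each. Draw labels $h_i\in G_i$ independently and uniformly, and replace each $M_{h_i}$ by $M_{h_i}^\mu$. Let $\mathbb P_1$ be the joint law of labels and trajectories. Extend $\mathbb P_0$ by drawing the labels independently of the trajectories. The density process of $\mathbb P_1$ is then $\prod_iL_{h_i}$.

**Step 1: the outliers produce little evidence.** Safety and (4) give $\mu^2\sum_i\mathbb E_1V_{h_i}\le C\lambda^2s$. Under $\mathbb P_1$, the process $\log L_{h_i}$ equals $\mu^2V_{h_i}/2$ plus a martingale with bracket $\mu^2V_{h_i}$. Doob's inequality therefore gives

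$$\mathbb E_1\sum_i\sup_t\log L_{h_i}(t)\le\sum_i\Big(1+\tfrac32\mu^2\,\mathbb E_1V_{h_i}\Big)\le C\lambda^2s .$$

Each supremum is nonnegative. So for $\Lambda=\exp(C_1\lambda^2s)$ with a large constant $C_1$, no $L_{h_i}$ reaches $\Lambda$, except with $\mathbb P_1$-probability $1/10$. Take $c_*=1/(C_1+3)$. Then $2s^2\Lambda\le H$, and hence $s\Lambda\le b$.

**Step 2: an outlier rarely explores.** Let $\mathcal A_i=\{D_{h_i}\ge\mu^{-2}\}$. We show that

$$\mathbb P_1(\mathcal A_i)\le\tfrac1{10}+e\sqrt{\mathbb P_0(\mathcal A_i)}. \tag{9}$$

By symmetry take $i=1$. Let the $t$-th term of $D_{h_1}$ accrue linearly over $[t,t+1]$. Let $\nu$ be the time at which the accrued sum reaches $\mu^{-2}$, or $T+1$ if it never does. Then $\mu^2V_{h_1}(\nu)\le1$.

Let $\tilde L_h$ be $L_h$ stopped on reaching $\Lambda$, and put

$$\Pi=\prod_{i\ge2}\frac1b\sum_{h\in G_i}\tilde L_h .$$

Consider the event that $\mathcal A_1$ occurs and no $L_{h_i}$ with $i\ge2$ reaches $\Lambda$ by time $\nu$. This event is determined at time $\nu$. Changing measure at $\nu$, averaging over $h_2,\dots,h_s$, and using Step 1, we obtain

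$$\mathbb P_1(\mathcal A_1)\le\tfrac1{10}+\mathbb E_0\big[\mathbf 1_{\mathcal A_1}L_{h_1}(\nu)\,\Pi(\nu)\big].$$

Next, $L_{h_1}(\nu)^2\le e\,L_{h_1}^{2\mu}(\nu)$. Expand $\Pi^2$ and bound each square $\tilde L_h^2$ by $\Lambda\tilde L_h$. Up to its coefficient, every resulting term of $L_{h_1}^{2\mu}\Pi^2$ is a product of nonnegative continuous local martingales that start at one and belong to distinct agents. By orthogonality, such a product is a nonnegative local martingale, so its mean at $\nu$ is at most one. Thus

$$\mathbb E_0\big[L_{h_1}(\nu)^2\,\Pi(\nu)^2\big]\le e\,(1+\Lambda/b)^{s-1}\le e^2 .$$

The Cauchy–Schwarz inequality gives (9).

**Step 3: conclusion.** Since $sb\ge H/2$, Markov's inequality gives $\frac1s\sum_i\mathbb P_0(\mathcal A_i)\le2\mu^2R_1$. If $\mu^2R_1\le10^{-3}$, then (9) and Jensen's inequality give $\frac1s\sum_i\mathbb P_1(\mathcal A_i)\le\frac14$. By (3),

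$$\frac1s\sum_i\mathbb E_1D_{h_i}^\mu\ge10\lambda\sqrt T\Big(\frac34-\frac1{10}\Big)>\lambda\sqrt T,$$

which contradicts safety. Hence $R_1>10^{-3}\mu^{-2}=c\sqrt T/\lambda$. ∎

## IX. Bounds for a Single Audit

We prove Lemma 2. Given the past, an uninterrupted audit depends only on the agent's own noises and its draw $m_h$, which gives independence.

Write $\ell=\ell^{(h)}$, and define $\varepsilon_m$ along a probe that is continued forever. These variables are independent of $m_h$ and obey Lemma 6, since $N\ge T^{1/4}$ in audited epochs. The triangle inequality gives $|\sqrt{Y_m}-\sqrt\ell|\le\sqrt{\varepsilon_m}$. Summing over powers of two,

$$\mathbb E\,m_h^q\le\sum_{m\le n}m^q\min\{1,n/(sm)\}\le C\big(n\psi_q(s)\big)^q. \tag{10}$$

**Part (a).** Condition on a value $m_h>0$ with $\ell\le1/m_h$. Failing to pass at checkpoint $m$ requires $\varepsilon_m\ge1/m_h$, which has probability at most $Ce^{-cm/m_h}$. Hence $\mathbb E[\omega_h^q\mid m_h]\le Cm_h^q$.

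Since $\ell\le\beta/m$ at every checkpoint, an alarm at $m$ requires $\varepsilon_m\ge\beta/m$. The probability of any alarm is therefore at most $C(1+\log_2\beta)e^{-c\beta}\le C(\lambda H)^{-3}$, provided $C_\beta$ is large. If $\ell\le1/n$, every positive $m_h$ is of this kind, and (10) finishes the proof.

**Part (b).** It remains to treat values with $m_h>1/\ell$. They occur only if $\ell>1/n$, and have total probability at most $n\ell/s$. At a checkpoint $m\ge16\beta/\ell$, the absence of an alarm requires $Y_m<\ell/4$. This forces $\varepsilon_m\ge\ell/4$, which has probability at most $Ce^{-cm\ell}$. So $\mathbb E[\omega_h^q\mid m_h]\le C(m_h+\beta/\ell)^q$. Beyond (10), these values contribute at most

$$C\,\frac{n\ell}s\Big(\frac\beta\ell\Big)^q\le\frac{C(n\beta)^q}s .$$

**Part (c).** Choose $C_a\ge16$ larger than every possible value of $\ell$. By Lemma 6 and a union bound, we can also take it so large that, whenever $m_h\ell\ge C_a$,

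$$\mathbb P\big(\varepsilon_m\ge\ell/4\text{ at some checkpoint}\mid m_h\big)\le e^{-cm_h\ell}\le\tfrac12 .$$

Outside this event, $Y_m>\ell/4\ge4/m_h$ at every checkpoint, so the agent never passes. It raises an alarm no later than the first checkpoint with $m\ge16\beta/\ell$. That checkpoint exists and is at most $\max\{n,32\beta/\ell\}$.

Let $m_*$ be the least power of two with $m_*\ell\ge C_a$. Then $m_*\le\min\{n,2C_a/\ell\}$. There are two cases.

- If $m_*\ge n/s$, a timely alarm has probability at least $n/(2sm_*)\ge n\ell/(4C_as)$. It fails with probability at most $\exp(-n\ell/(4C_as))$.
- If $m_*<n/s$, then surely $m_h\ge\max\{m_*,n/(2s)\}$. A timely alarm fails with probability at most $\exp(-cn\ell/(2s))$. ∎

## X. Synthesizing the Regret Bounds

We prove Theorem 3. By (7), it suffices to bound the regret on $\mathcal X$. We may therefore assume $\|x\|^2\le C_x\log T$ whenever we condition on the past at the start of an epoch or at an alarm. In audited epochs,

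$$n\asymp N/\lambda,\qquad \tau_k/n\asymp\lambda N,\qquad \beta\le C\log T\le CN,\qquad \beta\le C\lambda^2s ,$$

where the last bound uses $\lambda^2s\ge\log H$. Split an agent's regret in such an epoch into three parts.

- *Following before the alarm.* Let $\Theta\le\tau_k$ be the number of steps before the first alarm or the end of the epoch. By Lemma 5, this part has conditional $L^q$ norm at most $C(\ell^{(h)}+\sigma_k^2)(\|\Theta\|_q+\log T)$. The same bound holds in unaudited epochs.
- *Probing in the audit.* The state at the start of the audit has bounded conditional moments by (6), and is independent of $m_h$. By Lemma 5, this part has conditional $L^q$ norm at most $C\|\omega_h\|_q$.
- *Working alone.* Given the past at the alarm, the first $2N$ steps contribute at most $CN$ in $L^2$. The remaining steps contribute at most $C\varepsilon_N\sum_t\zeta_t$. Lemma 6 gives $\|\varepsilon_N\|_4\le C/N$, and (6) gives $\|\sum_t\zeta_t\|_4\le C\tau_k$. So this part has $L^2$ norm at most $CN$, given an alarm.

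### A. Safety

Unaudited epochs have total length at most $2\lambda\sqrt T$, so they cost each agent at most $C\lambda\sqrt T$ in expectation. Fix an audited epoch and a group $G$ of size $s$. Working alone costs at most $CN$. By Lemma 2(b), probing costs at most $Cn(1+\beta/s)\le C\lambda N$ in expectation.

For the first part we may assume $\sigma_k^2\le1/n$, since otherwise the alarm is immediate. Put $\bar\ell=\frac1s\sum_{h\in G}\ell^{(h)}$. Averaged over $G$, this part costs at most $C(\bar\ell\,\mathbb E\Theta+\lambda N)$. If $\bar\ell\le2C_a/n$, then $\bar\ell\,\mathbb E\Theta\le C\tau_k/n\le C\lambda N$.

Otherwise, consider the agents in $G$ with $\ell^{(h)}\ge\bar\ell/2$. Their errors sum to at least $s\bar\ell/2$, and Lemma 2(c) applies to each of them. By independence,

$$\mathbb E\Theta\le N+n+64\beta/\bar\ell+\tau_k\,e^{-cn\bar\ell/2}.$$

Since $\bar\ell\le C$ and $\bar\ell\,e^{-cn\bar\ell/2}\le C/n$, we again get $\bar\ell\,\mathbb E\Theta\le C\lambda N$.

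The average regret of $G$ in the epoch is thus at most $C\lambda\sqrt{\tau_k}$. Summing over epochs gives $C\lambda\sqrt T$.

### B. Regret with Accurate Advice

In every epoch, following costs at most $C(\tau_k+\log T)\ell_k$ in conditional $L^q$ norm. For the other two parts of an audited epoch, there are two cases.

If $\ell_k\le1/n$, Lemma 2(a) bounds the probing part by $Cn\psi_q(s)$ and the probability of any alarm by $C(\lambda H)^{-2}$. Working alone then contributes at most

$$CN(\lambda H)^{-2/q}\le\frac{CN}{\lambda H}\le Cn\psi_q(s).$$

If $\ell_k>1/n$, then $\tau_k\ell_k\ge c\max\{N,\lambda^2n\}$. By Lemma 2(b), the two parts together contribute at most

$$C\big(N+n\psi_q(s)+n\beta s^{-1/q}\big)\le Cn\psi_q(s)+C\gamma\tau_k\ell_k .$$

Take unconditional $L^q$ norms and sum over epochs by Minkowski's inequality. The values of $n$ sum to at most $C\sqrt T/\lambda$. The term $C/T$ from (7) is absorbed, because $\psi_q(s)\ge c/T$. This gives

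$$\|D^{(h)}\|_q\le C\gamma\mathcal L_q+C\psi_q(s)\sqrt T/\lambda .\qquad∎$$
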